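\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\Lam}{\Lambda_{\frac{1}{\eta T}}}
\numberwithin{equation}{section}

\title{A Short Proof of the Risk Bounds of Gradient Methods\\ for Shallow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lei, Jin and Ying proved excess risk bounds for gradient descent (GD) and stochastic gradient descent (SGD) on shallow networks of width $m\gtrsim(\eta T)^3$, where $\eta$ is the step size and $T$ is the number of steps. We give a short, self-contained proof of both theorems. It rests on writing the difference of two residuals as an inner product with an averaged gradient. This shows that the effect of nonconvexity on a gradient step depends only on the residuals at the two points being compared. Optimization and generalization can then be treated independently, with no co-coercivity inequality and no Hessian estimate along the trajectories. The proof needs only $m\gtrsim(\eta T)^2$, and an example shows that this order is necessary under the same assumptions.
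\end{abstract}

\section{Introduction}

A wide neural network trained by a gradient method can predict well even though its training objective is nonconvex and it has more parameters than training examples. Algorithmic stability~\cite{BE02,HRS16} offers an explanation: when training stops early, no single example has much influence on the output. Richards and Kuzborskij~\cite{RK21} made this precise for shallow neural networks (SNNs) with a smooth activation and the square loss. Their risk bounds for gradient descent (GD) hold at width $m\gtrsim(\eta T)^5$, for $T$ steps of size $\eta$.

Lei, Jin and Ying~\cite{LJY22} lowered the width to $m\gtrsim(\eta T)^3$ and also covered stochastic gradient descent (SGD). Their main results, Theorems 5 and 9 of~\cite{LJY22}, bound the excess risk with $n$ examples by
\begin{equation}\label{target}
O\Big(\frac{\eta T}{n}L(\W^*)+\Lam\Big)\ \text{ for GD},\qquad
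O\Big(\eta L(\W^*)+\Lam\Big)\ \text{ for SGD},
\end{equation}
where $L(\W^*)$ is the least population risk and $\Lam$ is an approximation error. The proof is a chain of coupled estimates. An almost co-coercivity inequality and a preliminary induction give stability. Stability bounds the distance from the iterates to a reference model in terms of the training errors. That distance in turn bounds the training errors, and further conditions on the width close the loop. The later proof of Wang et al.~\cite{WLWYZ23} for GD has the same structure. This suggests a question:

\begin{quote}
\centering\emph{Do the bounds \eqref{target} follow directly from an analysis of one gradient step?}
\end{quote}

We show that they do. The paper makes three contributions.
\begin{enumerate}[1.]
\item We prove the GD theorem from two short lemmas and one telescoping sum. Nothing is imported beyond elementary calculus and standard inequalities. The result is an oracle inequality with explicit constants, valid for every $n$.
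\item The same two lemmas prove the SGD theorem. For both algorithms, the optimization bound and the generalization bound are proved independently of each other.
\item The shorter argument needs weaker hypotheses. A single condition $m\gtrsim(\eta T)^2$ replaces all the width conditions of~\cite{LJY22}, and their assumption on the risks of the iterates is dropped. The exponent $2$ is optimal for \eqref{target}, which answers the first question in the conclusion of~\cite{LJY22} in the setting of that paper.
\end{enumerate}

Section~\ref{sec:work} reviews earlier work and Section~\ref{sec:setup} fixes the setting. The results are stated in Section~\ref{sec:results}, the argument is outlined in Section~\ref{sec:idea}, and Section~\ref{sec:conclusion} concludes. The appendices contain the complete proofs.

\section{Related Work}\label{sec:work}

We discuss two lines of work and indicate what we borrow from each.

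\medskip\noindent\textbf{Stability and generalization}. Comparing test and training errors by replacing one example is classical~\cite{BE02}. Hardt, Recht and Singer~\cite{HRS16} analyzed SGD by coupling two runs and bounding the expansion of each step. Lei and Ying~\cite{LY20} bounded the perturbation by training errors in place of a Lipschitz constant, and Richards and Rabbat~\cite{RR21} treated weakly convex losses. Our Lemma~\ref{lem:gen} follows this scheme. Its formulation through square roots of risks, and the multiplicative form of Theorem~\ref{thm:gd}, are modeled on leave-one-out bounds for ridge regression~\cite{Zhang03,MR22}. Our optimization bounds adapt the usual squared-distance argument for convex problems; see~\cite{PZTT26} for its use in risk analysis.

\medskip\noindent\textbf{Generalization analysis of neural networks}. The closest papers are~\cite{RK21,LJY22,WLWYZ23}. The observation that the negative curvature of the loss is at most of order $|\text{residual}|/\sqrt m$ is in~\cite{RK21}. Wang et al.~\cite{WLWYZ23} allow general output scalings and three layers. For GD they remove the assumption of~\cite{LJY22} on the risks of the iterates by using $L(\W_t)\ge L(\W^*)$, as we do in the last step for SGD. In the present setting they require $m\gtrsim(\eta T)^3$. Taheri and Thrampoulidis~\cite{TT24} obtain much smaller widths for interpolating classifiers. They need a self-bounded loss such as the logistic loss, and the square loss is not self-bounded in their sense. Comparisons with the neural tangent kernel give minimax rates under random initialization and source conditions~\cite{NM23,ZWWLKY26}, neither of which is assumed here.

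The averaged gradient in Lemma~\ref{lem:step} is a familiar device in nonlinear least squares. Oymak and Soltanolkotabi~\cite[Definition 9.1]{OS19} use it to study the convergence of GD. Here it replaces almost co-coercivity in the stability analysis. The quantity $\kappa R\eta T$ in \eqref{small} also governs, up to a constant, the accuracy of linearizing gradient flow~\cite{COB19,BL23}. Our proof does not compare the network with its linearization.

\section{Problem Setup}\label{sec:setup}

We work in the setting of~\cite{LJY22}. The sample $S=(\z_1,\ldots,\z_n)$ consists of independent draws $\z_i=(\x_i,y_i)$ from a distribution $P$ on $\mathcal Z\subseteq\rbb^d\times\rbb$. The network is
\[
f_{\W}(\x)=\sum_{k=1}^m\mu_k\phi(\langle\w_k,\x\rangle),\qquad \W=(\w_1,\ldots,\w_m)\in\rbb^{d\times m},
\]
with fixed $\mu_k\in\{\pm1/\sqrt m\}$. We regard $\W$ as a vector with Euclidean (Frobenius) norm $\|\W\|$. The residual is $r(\W;\z)=f_{\W}(\x)-y$, and $r_i(\W)$ stands for $r(\W;\z_i)$. The loss, the population risk and the empirical risk are
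\[
\ell(\W;\z)=\tfrac12r(\W;\z)^2,\qquad L(\W)=\E_{\z\sim P}[\ell(\W;\z)],\qquad L_S(\W)=\frac1n\sum_{i=1}^n\ell(\W;\z_i).
\]

\begin{definition}[GD and SGD]
Starting from a fixed $\W_0$, both algorithms take $T\ge1$ steps of the form
\begin{equation}\label{update}
\W_{t+1}=\W_t-\eta\sum_{i=1}^np_{t,i}\nabla\ell(\W_t;\z_i).
\end{equation}
GD uses $p_{t,i}=1/n$. SGD uses $p_{t,i}=\mathbf 1\{i_t=i\}$, where the indices $i_t$ are uniform on $\{1,\ldots,n\}$ and independent of each other and of $S$.
\end{definition}

\begin{assumption}[Activation]\label{ass:act}
The function $\phi$ is twice differentiable, with $|\phi|\le B_\phi$, $|\phi'|\le B_{\phi'}$ and $|\phi''|\le B_{\phi''}$.
\end{assumption}

\begin{assumption}[Data and initial loss]\label{ass:data}
Every $\z=(\x,y)\in\mathcal Z$ satisfies $\|\x\|\le C_x$, $|y|\le C_y$ and $\ell(\W_0;\z)\le C_0$.
\end{assumption}

Let $\W^*$ minimize $L$. For $\lambda>0$, the approximation error is
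\[
\Lambda_\lambda=\min_{\U}\big\{L(\U)+\lambda\|\U-\W_0\|^2\big\}-L(\W^*),
\]
and $\W^*_\lambda$ denotes a point attaining the minimum. The next assumption is used only to turn bounds into rates.

\begin{assumption}[Regularity]\label{ass:reg}
For some $\alpha\in(0,1]$ and $c_\alpha>0$, we have $\Lambda_\lambda\le c_\alpha\lambda^\alpha$ for all $\lambda>0$.
\end{assumption}

Put
\[
G=C_xB_{\phi'},\qquad \kappa=\frac{C_x^2B_{\phi''}}{\sqrt m},\qquad R=\sqrt{2C_0},\qquad \rho=G^2+\kappa(\sqrt mB_\phi+C_y).
\]
This $\rho$ equals the one in~\cite{LJY22}. The $k$-th column of $\nabla r(\W;\z)$ is $\mu_k\phi'(\langle\w_k,\x\rangle)\x$, so
\begin{equation}\label{lip}
\|\nabla r(\W;\z)\|\le G,\qquad \|\nabla r(\W;\z)-\nabla r(\U;\z)\|\le\kappa\|\W-\U\|.
\end{equation}
Since $|r|\le\sqrt mB_\phi+C_y$, the gradient $\nabla\ell=r\nabla r$ is $\rho$-Lipschitz. Also, $|r(\W_0;\z)|\le R$.

\section{Main Results}\label{sec:results}

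Every theorem, lemma and corollary below is stated under Assumptions~\ref{ass:act} and~\ref{ass:data} and the conditions
\begin{equation}\label{cond}
\eta\le\frac1{2\rho},\qquad m\ge32C_0C_x^4B_{\phi''}^2(\eta T)^2.
\end{equation}
These give
\begin{equation}\label{small}
\eta G^2\le\tfrac12,\qquad \kappa R\,\eta T\le\tfrac14.
\end{equation}
Table~\ref{tab} compares \eqref{cond} with earlier requirements. Its last column refers to the hypothesis
\begin{equation}\label{extra}
\E[L(\W_t)]\ge L\big(\W^*_{1/(\eta T)}\big)\quad\text{for all }t<T,
\end{equation}
which is imposed in~\cite{LJY22}. The symbols $\gtrsim$ and $\asymp$ hide factors independent of $n,m,\eta,T$.

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}\hline
Reference & Algorithm & Width & Assumes \eqref{extra}\\\hline
Richards and Kuzborskij~\cite{RK21} & GD & $m\gtrsim(\eta T)^5$ & No\\\hline
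Lei, Jin and Ying~\cite{LJY22} & GD, SGD & $m\gtrsim(\eta T)^3$ & Yes\\\hline
Wang et al.~\cite{WLWYZ23} & GD & $m\gtrsim(\eta T)^3$ & No\\\hline
This paper & GD, SGD & $m\gtrsim(\eta T)^2$ & No\\\hline
\end{tabular}
\caption{Conditions under which the bounds \eqref{target} are proved.}\label{tab}
\end{table}

\subsection{Gradient Descent}

We begin by comparing the square roots of the test and training errors. The results of this subsection are proved in Appendix~\ref{app:gd}.

\begin{theorem}[Generalization Error]\label{thm:gd-gen}
The GD iterates satisfy
\[
\sqrt{\E[L(\W_T)]}\le\sqrt{\E[L_S(\W_T)]}+\frac{3\eta G^2}{n}\sum_{s=0}^{T-1}\sqrt{\E[L_S(\W_s)]}.
\]
\end{theorem}

Up to a constant, the training error obeys the same deterministic bound as in a convex problem.

\begin{theorem}[Optimization Error]\label{thm:gd-opt}
For every sample $S$, every $\U$ and $1\le t\le T$, the GD iterates satisfy
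\[
L_S(\W_t)\le L_S(\U)+\frac{\|\U-\W_0\|^2}{\eta t}.
\]
\end{theorem}

Substituting the second bound into the first gives the main theorem.

\begin{theorem}[Excess Population Risk]\label{thm:gd}
The GD iterates satisfy
\[
\E[L(\W_T)]\le\Big(1+\frac{9G^2\eta T}{n}\Big)^2\Big(L(\W^*)+\Lam\Big).
\]
In particular, if $\eta T=O(n)$, then $\E[L(\W_T)]-L(\W^*)=O\big(\frac{\eta T}{n}L(\W^*)+\Lam\big)$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:gd} contains \cite[Theorem 5]{LJY22}. That theorem assumes $\eta\le1/(2\rho)$, and its first width condition has the form $m\ge32C_0C_x^4B_{\phi''}^2(\eta T)^2(1+\xi)^2$ with $\xi\ge0$. Hence \eqref{cond} holds. Its other two width conditions and the hypothesis \eqref{extra} are not needed.
\end{remark}

\begin{corollary}\label{cor:gd}
Suppose that Assumption~\ref{ass:reg} also holds.
\begin{enumerate}[(a)]
\item With $\eta T\asymp n^{\frac1{1+\alpha}}$, GD achieves $\E[L(\W_T)]-L(\W^*)=O(n^{-\frac\alpha{1+\alpha}})$. A width of order $n^{\frac2{1+\alpha}}$ suffices.
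\item If $L(\W^*)=0$ and $\eta T\asymp n$, then $\E[L(\W_T)]=O(n^{-\alpha})$. A width of order $n^2$ suffices.
\end{enumerate}
\end{corollary}

\subsection{Stochastic Gradient Descent}

The results for SGD come in the same order and are proved in Appendix~\ref{app:sgd}. Expectations now include the random indices. Let
\[
\gamma=\eta G^2\Big(\frac Tn+\sqrt{\frac Tn}\Big).
\]

\begin{theorem}[Generalization Error]\label{thm:sgd-gen}
For $0\le t\le T$, the SGD iterates satisfy
\[
\sqrt{\E[L(\W_t)]}\le\sqrt{\E[L_S(\W_t)]}+3\gamma\sqrt H,\qquad\text{where}\quad H=\frac1T\sum_{s=0}^{T-1}\E[L_S(\W_s)].
\]
\end{theorem}

The training error of SGD need not decrease, so we bound a weighted average of it.

\begin{theorem}[Optimization Error]\label{thm:sgd-opt}
There are weights $\pi_0,\ldots,\pi_{T-1}\ge\frac2{3T}$, depending only on $T$ and summing to $1$, such that the SGD iterates satisfy
\[
(1-\eta G^2)\sum_{t=0}^{T-1}\pi_t\,\E[L_S(\W_t)]\le L(\W^*)+\Lam.
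\]
\end{theorem}

\begin{theorem}[Excess Population Risk]\label{thm:sgd}
With $K=(1+4\gamma)^2/(1-\eta G^2)$, the SGD iterates satisfy
\[
\frac1T\sum_{t=0}^{T-1}\E[L(\W_t)-L(\W^*)]\le\frac32\Big((K-1)L(\W^*)+K\Lam\Big).
\]
In particular, if $T=O(n)$, then the left-hand side is $O\big(\eta L(\W^*)+\Lam\big)$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:sgd} contains \cite[Theorem 9]{LJY22}. That theorem assumes $\eta\le1/(2\rho)$ and $m\ge16(\eta T)^2(b'R_T')^2(1+2\eta\rho)^2$. Its constants satisfy $b'\ge C_x^2B_{\phi''}\sqrt{2C_0}$ and $R_T'\ge2\sqrt{\eta TC_0}\ge1$, the last inequality being a standing assumption there. Hence \eqref{cond} holds.
\end{remark}

\begin{corollary}\label{cor:sgd}
Suppose that Assumption~\ref{ass:reg} also holds, and let $T\asymp n$.
\begin{enumerate}[(a)]
\item With $\eta\asymp T^{-\frac\alpha{1+\alpha}}$, SGD achieves $\frac1T\sum_{t<T}\E[L(\W_t)]-L(\W^*)=O(n^{-\frac\alpha{1+\alpha}})$. A width of order $n^{\frac2{1+\alpha}}$ suffices.
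\item If $L(\W^*)=0$ and $\eta\asymp1$, then $\frac1T\sum_{t<T}\E[L(\W_t)]=O(n^{-\alpha})$. A width of order $n^2$ suffices.
\end{enumerate}
\end{corollary}

\begin{remark}[Quadratic width is necessary]\label{rem:sharp}
Take $d=1$, $\phi(u)=1-\cos u$, all $\mu_k=1/\sqrt m$ and $\W_0=0$, and let $P$ be the point mass at $(1,1)$. Assumptions~\ref{ass:act} and~\ref{ass:data} hold with absolute constants. Since $\phi'(0)=0$, neither algorithm moves, and $L(\W_t)=1/2$ for all $t$. Choose $u\in(0,\pi/2]$ with $1-\cos u=1/\sqrt m$, and let $\U=(u,\ldots,u)$. Then $L(\U)=0$, and $1-\cos u\ge2u^2/\pi^2$ gives $\|\U\|^2\le5\sqrt m$. Thus $L(\W^*)=0$ and $\Lam\le5\sqrt m/(\eta T)$. If either bound in \eqref{target} holds with implied constant $C$, then $m\ge(\eta T)^2/(100C^2)$. A related quadratic example is used in~\cite{BL23} to show when linearization fails.
\end{remark}

\section{Main Idea of the Proof}\label{sec:idea}

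\subsection{Gradient Descent}

\noindent\textbf{Generalization errors}. Let $g_i$ be the average of $\nabla r_i$ over the segment from $\U$ to $\W$. Then $r_i(\W)-r_i(\U)=\langle g_i,\W-\U\rangle$ exactly, and so
\[
\nabla L_S(\W)-\nabla L_S(\U)=\Big(\frac1n\sum_{i=1}^ng_ig_i^\top\Big)(\W-\U)+\text{error}.
\]
The matrix is positive semidefinite, as in linear regression. The error is at most $\kappa\|\W-\U\|$ times the mean absolute residual at the two endpoints. For GD iterates that mean is at most $R$, because the training error decreases. Each step therefore expands distances by a factor of at most $1+\eta\kappa R$, however far apart the two runs are. In~\cite{LJY22} the corresponding factor comes from a Hessian bound along a segment and depends on the distance between the runs, which has to be bounded first (Lemma B.1 there).

\medskip\noindent\textbf{Optimization errors}. The same identity gives, for every $\U$,
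\[
\|\W_{t+1}-\U\|^2\le(1+\eta\kappa R)\|\W_t-\U\|^2-2\eta\big(L_S(\W_{t+1})-L_S(\U)\big).
\]
Nonconvexity enters only through the factor $1+\eta\kappa R$, whose $T$-th power is at most $e^{1/4}$. The inequality used in~\cite{RK21,LJY22} has an additive error proportional to $\|\W_t-\U\|^3/\sqrt m$. Controlling that error is what requires the iterate bound and the self-referential bound on the training errors in~\cite{LJY22} (Lemmas 3 and B.2 there). Neither is needed here.

\subsection{Stochastic Gradient Descent}

For SGD a single residual can be large. The product of the expansion factors, however, is controlled by the \emph{sum} of the sampled absolute residuals. Comparing the iterates with $\W_0$ shows that this sum is at most $3RT/2$ on every path, so the generalization argument carries over. For optimization we compare with the regularized empirical minimizer, whose mean absolute residual is at most $R$ for every sample. Geometric weights then make the recursion telescope. Since excess risks are nonnegative, passing to uniform weights at the end costs only a factor $3/2$.

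\section{Conclusion}\label{sec:conclusion}

The excess risk theorems of Lei, Jin and Ying follow from one lemma on a gradient step and one comparison of neighboring samples. The argument works at width of order $(\eta T)^2$, which is optimal for these theorems when the initialization is arbitrary. The example in Remark~\ref{rem:sharp} starts at a stationary point and does not satisfy Assumption~\ref{ass:reg} uniformly in $m$. It therefore leaves open the smallest width needed under random initialization, or for the rates in Corollaries~\ref{cor:gd} and~\ref{cor:sgd}. Our proof also relies on the Lipschitz continuity of $\nabla r$, so it does not cover the ReLU activation.

\appendix
\numberwithin{theorem}{section}

\section{Lemmas}

Both algorithms are handled by the following two lemmas. Throughout the appendices, $\|X\|_{L^2}=(\E[X^2])^{1/2}$ and $M=L(\W^*)+\Lam$.

\begin{lemma}[One Step]\label{lem:step}
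Let $p_i\ge0$ with $\sum_ip_i\le1$. Put $F=\sum_ip_i\ell(\cdot\,;\z_i)$, $\Phi(\W)=\W-\eta\nabla F(\W)$ and $a(\W)=\sum_ip_i|r_i(\W)|$. For all $\W$ and $\U$,
\begin{align}
\|\Phi(\W)-\Phi(\U)\|&\le\Big(1+\eta\kappa\,\frac{a(\W)+a(\U)}2\Big)\|\W-\U\|,\label{two}\\
\|\Phi(\W)-\U\|^2&\le\big(1+\eta\kappa\,a(\W)\big)\|\W-\U\|^2\notag\\
&\qquad-2\eta\sum_ip_i\,r_i(\W)\big(r_i(\W)-r_i(\U)\big)+\eta^2\|\nabla F(\W)\|^2.\label{one}
\end{align}
\end{lemma}

\begin{proof}
Let $\Delta=\W-\U$ and $g_i=\int_0^1\nabla r_i(\U+s\Delta)\,ds$, so that $r_i(\W)-r_i(\U)=\langle g_i,\Delta\rangle$. By \eqref{lip}, $\|g_i\|\le G$, and $g_i$ is within $\kappa\|\Delta\|/2$ of both $\nabla r_i(\W)$ and $\nabla r_i(\U)$. Hence, for $\V\in\{\W,\U\}$,
\begin{equation}\label{secant}
\nabla F(\V)=\sum_ip_i\,r_i(\V)\,g_i+e_{\V},\qquad\|e_{\V}\|\le\frac\kappa2\,a(\V)\|\Delta\|.
\end{equation}
Subtracting the two cases gives
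\[
\Phi(\W)-\Phi(\U)=\Big(I-\eta\sum_ip_ig_ig_i^\top\Big)\Delta-\eta(e_{\W}-e_{\U}).
\]
The matrix is symmetric with eigenvalues in $[1-\eta G^2,1]\subseteq[0,1]$, which proves \eqref{two}. For \eqref{one}, expand $\|\Delta-\eta\nabla F(\W)\|^2$ and use \eqref{secant} in the cross term.
\end{proof}

\begin{lemma}[Replacing One Example]\label{lem:gen}
Consider GD or SGD. Suppose that, for every sample and every choice of indices,
\begin{equation}\label{budget}
\sum_{s=0}^{T-1}\sum_{i=1}^np_{s,i}|r_i(\W_s)|\le\tfrac32RT.
\end{equation}
Let $X=\sum_{s=0}^{T-1}p_{s,1}\sqrt{\ell(\W_s;\z_1)}$. Then, for $0\le t\le T$,
\[
\sqrt{\E[L(\W_t)]}\le\sqrt{\E[L_S(\W_t)]}+3\eta G^2\|X\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Replace $\z_1$ by an independent copy $\z_1'$ and keep the same weights $p_{s,i}$. Let $\W_s'$ and $X'$ be the resulting quantities. Apply \eqref{two} to the part of the update shared by the two runs, which has weights $(0,p_{s,2},\ldots,p_{s,n})$, and use $\|\nabla\ell\|\le G\sqrt{2\ell}$ for the rest:
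\[
\|\W_{s+1}-\W_{s+1}'\|\le(1+\epsilon_s)\|\W_s-\W_s'\|+\sqrt2\,\eta Gp_{s,1}\Big(\sqrt{\ell(\W_s;\z_1)}+\sqrt{\ell(\W_s';\z_1')}\Big),
\]
where $\epsilon_s=\frac{\eta\kappa}2\sum_{i\ge2}p_{s,i}\big(|r_i(\W_s)|+|r_i(\W_s')|\big)$. By \eqref{budget} for both runs and \eqref{small}, we have $\prod_{s<T}(1+\epsilon_s)\le e^{3/8}\le\frac32$. Since $\W_0'=\W_0$, it follows that $\|\W_t-\W_t'\|\le\frac32\sqrt2\,\eta G(X+X')$. The function $\sqrt\ell=|r|/\sqrt2$ is $(G/\sqrt2)$-Lipschitz, so
\[
\sqrt{\ell(\W_t';\z_1)}\le\sqrt{\ell(\W_t;\z_1)}+\tfrac32\eta G^2(X+X').
\]
Now take $L^2$ norms. The pair $(\W_t',X')$ has the same law as $(\W_t,X)$ and is independent of $\z_1$. Hence $\E[\ell(\W_t';\z_1)]=\E[L(\W_t)]$ and $\|X'\|_{L^2}=\|X\|_{L^2}$. Finally, symmetry among the examples gives
\begin{equation}\label{sym}
\E[\ell(\W_t;\z_1)]=\E[L_S(\W_t)],
\end{equation}
and the claim follows.
\end{proof}

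\section{Proofs on Gradient Descent}\label{app:gd}

Since $\nabla L_S$ is $\rho$-Lipschitz, $L_S(\W_{s+1})\le L_S(\W_s)-\eta(1-\eta\rho/2)\|\nabla L_S(\W_s)\|^2$. Thus $L_S(\W_s)$ is nonincreasing, and
\begin{equation}\label{descent}
\eta\|\nabla L_S(\W_s)\|^2\le2\big(L_S(\W_s)-L_S(\W_{s+1})\big),\qquad
\frac1n\sum_{i=1}^n|r_i(\W_s)|\le\sqrt{2L_S(\W_s)}\le R.
\end{equation}

\subsection{Proofs on Generalization Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:gd-gen}]
Condition \eqref{budget} holds by \eqref{descent}. The triangle inequality and \eqref{sym} give $\|X\|_{L^2}\le\frac1n\sum_{s<T}\sqrt{\E[L_S(\W_s)]}$. Apply Lemma~\ref{lem:gen}.
\end{proof}

\subsection{Proofs on Optimization Error Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:gd-opt}]
Let $D_s=\|\W_s-\U\|^2$ and $\delta=L_S(\W_t)-L_S(\U)$. We may assume $\delta>0$. Combine \eqref{one} with $2v(v-u)\ge v^2-u^2$, \eqref{descent} and \eqref{small}. For $s<t$ this gives
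\[
D_{s+1}\le\Big(1+\frac1{4T}\Big)D_s-2\eta\big(L_S(\W_{s+1})-L_S(\U)\big)\le\Big(1+\frac1{4T}\Big)D_s-2\eta\delta.
\]
Iterating yields $0\le D_t\le e^{1/4}D_0-2\eta t\delta$, so $\delta\le D_0/(\eta t)$.
\end{proof}

\subsection{Proofs on Excess Risk Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Take $\U=\W^*_{1/(\eta T)}$. This point does not depend on $S$, and $M=L(\U)+\|\U-\W_0\|^2/(\eta T)$. Theorem~\ref{thm:gd-opt} gives $\E[L_S(\W_s)]\le TM/s$ for $1\le s\le T$. For $s=0$, \eqref{lip} and \eqref{small} give
\[
\E[L_S(\W_0)]=L(\W_0)\le2L(\U)+G^2\|\U-\W_0\|^2\le2TM.
\]
Therefore $\E[L_S(\W_T)]\le M$ and
\[
\sum_{s=0}^{T-1}\sqrt{\E[L_S(\W_s)]}\le\sum_{s=0}^{T-1}\sqrt{\frac{2TM}{s+1}}\le2\sqrt2\,T\sqrt M\le3T\sqrt M.
\]
By Theorem~\ref{thm:gd-gen}, $\sqrt{\E[L(\W_T)]}\le(1+9G^2\eta T/n)\sqrt M$, which is the first claim. If $\eta T\le cn$, then $(1+9G^2\eta T/n)^2\le1+9G^2(2+9G^2c)\eta T/n$, which gives the second.
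\end{proof}

Corollary~\ref{cor:gd} follows by substituting $\Lam\le c_\alpha(\eta T)^{-\alpha}$ and the stated values of $\eta T$.

\section{Proofs on Stochastic Gradient Descent}\label{app:sgd}

\subsection{A Pathwise Bound}

For any $\U$, write $D_t=\|\W_t-\U\|^2$, $v_t=r_{i_t}(\W_t)$ and $u_t=r_{i_t}(\U)$. For an SGD step, \eqref{one} gives
\begin{equation}\label{sgd-step}
D_{t+1}\le D_t+\eta\big(\kappa|v_t|D_t-2v_t(v_t-u_t)+\eta G^2v_t^2\big).
\end{equation}
The next lemma takes the place of \eqref{descent}. Its induction refines that of \cite[Lemma C.1]{LJY22}.

\begin{lemma}\label{lem:path}
For every sample and every choice of indices, SGD satisfies \eqref{budget}, and $\|\W_t-\W_0\|^2\le R^2\eta t$ for $0\le t\le T$.
\end{lemma}

\begin{proof}
Take $\U=\W_0$, so that $D_0=0$ and $|u_t|\le R$. Suppose that $t<T$ and $D_t\le R^2\eta t$. By \eqref{small}, $\kappa D_t\le R/4$ and $\eta G^2\le1/2$. Hence \eqref{sgd-step} gives
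\[
D_{t+1}-D_t\le\eta\Big(\frac94R|v_t|-\frac32v_t^2\Big)\le\frac{27}{32}R^2\eta.
\]
The bound on $D_t$ follows by induction. Summing the first inequality over $t<T$ and using $D_T\ge0$ gives $\sum_tv_t^2\le\frac32R\sum_t|v_t|$. Since $(\sum_t|v_t|)^2\le T\sum_tv_t^2$, we obtain $\sum_t|v_t|\le\frac32RT$, which is \eqref{budget}.
\end{proof}

\subsection{Proofs on Generalization Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:sgd-gen}]
Lemma~\ref{lem:gen} applies by Lemma~\ref{lem:path}. With $h_s=\sqrt{\ell(\W_s;\z_1)}$, write
\[
X=\frac1n\sum_{s<T}h_s+\sum_{s<T}\Big(\mathbf 1\{i_s=1\}-\frac1n\Big)h_s.
\]
By \eqref{sym}, $\sum_{s<T}\E[h_s^2]=TH$. By Cauchy--Schwarz, the first term has $L^2$ norm at most $(T/n)\sqrt H$. Since $i_s$ is independent of $(S,i_0,\ldots,i_{s-1})$, the summands in the second term are martingale differences with second moments at most $\E[h_s^2]/n$. That term therefore has $L^2$ norm at most $\sqrt{TH/n}$. Thus $\eta G^2\|X\|_{L^2}\le\gamma\sqrt H$.
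\end{proof}

\subsection{Proofs on Optimization Error Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:sgd-opt}]
Fix $S$, and let $\E_A$ denote expectation over the indices. Let $\U$ minimize $L_S(\U)+\|\U-\W_0\|^2/(\eta T)$, and call the minimum $M_S$. Evaluating the objective at $\W^*_{1/(\eta T)}$ shows that $\E[M_S]\le M$. Evaluating it at $\W_0$ shows that $M_S\le R^2/2$, whence
\[
\frac1n\sum_{i=1}^n|r_i(\U)|\le R,\qquad\|\U-\W_0\|^2\le\frac{R^2\eta T}2.
\]
Together with Lemma~\ref{lem:path}, the second bound gives $D_t\le3R^2\eta T$, so $\eta\kappa^2D_t/4\le3/(64T)$ by \eqref{small}. Substitute
\[
\kappa|v_t|D_t\le\kappa|u_t|D_t+(v_t-u_t)^2+\tfrac14\kappa^2D_t^2,\qquad
2v_t(v_t-u_t)=v_t^2-u_t^2+(v_t-u_t)^2
\]
into \eqref{sgd-step}. The terms $(v_t-u_t)^2$ cancel, leaving
\[
D_{t+1}\le\Big(1+\eta\kappa|u_t|+\frac3{64T}\Big)D_t+\eta\big(u_t^2-(1-\eta G^2)v_t^2\big).
\]
The index $i_t$ is independent of $\W_t$, and $\eta\kappa\,\E_A|u_t|\le\eta\kappa R\le1/(4T)$. With $q=1+3/(8T)$, we get
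\[
\E_A[D_{t+1}]\le q\,\E_A[D_t]+2\eta\Big(L_S(\U)-(1-\eta G^2)\E_A[L_S(\W_t)]\Big).
\]
Put $Z=\sum_{t<T}q^{-t-1}$ and $\pi_t=q^{-t-1}/Z$. Since $q^T\le e^{3/8}\le\frac32$, we have $2T/3\le Z\le T$ and $\pi_t\ge2/(3T)$. Multiplying by $\pi_t/(2\eta)$ and telescoping gives
\[
(1-\eta G^2)\sum_{t<T}\pi_t\,\E_A[L_S(\W_t)]\le L_S(\U)+\frac{D_0}{2\eta Z}\le M_S.
\]
It remains to take the expectation over $S$.
\end{proof}

\subsection{Proofs on Excess Risk Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Let $M'=M/(1-\eta G^2)$. Theorem~\ref{thm:sgd-opt} gives $\sum_t\pi_t\E[L_S(\W_t)]\le M'$, and hence $H\le\frac32M'$. By Theorem~\ref{thm:sgd-gen} and the triangle inequality for the $\pi$-weighted Euclidean norm,
\[
\Big(\sum_{t<T}\pi_t\,\E[L(\W_t)]\Big)^{1/2}\le\sqrt{M'}+3\gamma\sqrt{\tfrac32M'}\le(1+4\gamma)\sqrt{M'}=\sqrt{KM}.
\]
Since $L(\W_t)\ge L(\W^*)$ and $1/T\le\frac32\pi_t$,
\[
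\frac1T\sum_{t<T}\E[L(\W_t)-L(\W^*)]\le\frac32\sum_{t<T}\pi_t\,\E[L(\W_t)-L(\W^*)]\le\frac32\big(KM-L(\W^*)\big).
\]
This is the first claim. If $T\le cn$, then $\gamma\le(c+\sqrt c)\eta G^2$. As $\eta G^2\le\frac12$, we have $K-1=O(\eta G^2)$ and $K=O(1)$, which gives the second.
\end{proof}

Corollary~\ref{cor:sgd} follows by substituting $\Lam\le c_\alpha(\eta T)^{-\alpha}$ and the stated values of $\eta$ and $T$.

\end{document}
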